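# The Price of Overall Convexity in Sparse Regression: A Lower Bound for Polynomial-Size Second-Order Cone Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convexity-preserving regularizers are nonconvex, yet they keep the least-squares cost convex. They are meant to deliver the accuracy of nonconvex regularization through a tractable convex program. We show that this is impossible for some measurement matrices. For $k$-sparse regression with Gaussian noise in dimension $n=\mathrm{poly}(k)$, we construct ill-conditioned matrices on which one DC (difference-of-convex) iteration for the ordinary capped-$l_1$ penalty has worst-case prediction risk $O(k^{1.23})$. On the same matrices and a suitable random $k$-sparse signal, every convexity-preserving model with a polynomial-size second-order cone description has squared prediction error above $k^{1.44}$, with overwhelming probability. This bound is unconditional, and the regularizer may depend on the matrix and on the signal distribution in any way. For a second family of matrices, assuming that negative-spike sparse PCA is hard, the gap becomes $O(k\log n)$ versus nearly $k^2$. It then applies to every regularized least-squares model that can be solved globally in polynomial time.**

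***Index Terms*—sparse recovery, convexity-preserving models, DC programming, extended formulations, lower bounds**

## I. Introduction

Let $y=Ax_\star+w$, where $x_\star\in\mathbb R^n$ has at most $k$ nonzero components and $w$ is standard Gaussian. A common estimate of $x_\star$ is a solution of

$$\underset{x}{\text{minimize}}\;\; J(x;y):=\tfrac12\|y-Ax\|^2+\lambda\Psi(x). \tag{1}$$

We measure an estimator $\hat x$ by its worst-case prediction risk

$$\mathrm{risk}(\hat x):=\sup_{\|x_\star\|_0\le k}\mathbb E\|A(\hat x(y)-x_\star)\|^2 .$$

Exhaustive search over supports has risk $O(k\log n)$ for every $A$. If $A$ has bounded columns and restricted eigenvalue $\gamma$, the Lasso has squared error $O(\gamma^{-2}k\log n)$ with high probability [1]. Nonconvex penalties such as capped-$l_1$ [2] reduce the bias of the Lasso, but they make (1) nonconvex.

Convexity-preserving regularizers aim to reduce the bias while keeping (1) convex. The generalized minimax concave (GMC) penalty [3] was extended in the LiGME [4] and SSR [5] models. Zhang and Yamada [6] unified these as

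$$\Psi(x)=\psi_1(x)-(\psi_2\Box\phi)(Dx), \tag{2}$$

a partially smoothed version of the DC penalty $\psi_1-\psi_2\circ D$. The cost is convex whenever $A^TA\succeq\lambda D^T\nabla^2\phi\,D$, and they minimize it globally by a DC algorithm.

What this construction can achieve statistically is less clear. The error bound for GMC in [7] has the same order as that of the Lasso, and [8] records the gain over the Lasso as an open problem. Since all ingredients of (2) are free, the failure of one regularizer says little. The basic question is whether *some* tractable convexity-preserving model, tailored to $A$, can always match a nonconvex method.

In this paper we answer this question negatively, for two notions of tractability.

- Theorem 1 treats models that can be written with polynomially many second-order cone constraints, and somewhat more. It needs no complexity assumption.
- Theorem 2 treats all models that can be solved in polynomial time. It assumes that negative-spike sparse PCA is hard.

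In both cases the competitor is a single DC iteration for the *unsmoothed* capped-$l_1$ penalty, and the matrices are constructed for the purpose. Table I summarizes the rates.

**TABLE I.** Squared prediction errors, up to logarithmic factors

| | Matrix of Theorem 1 | Matrix of Theorem 2 |
|---|---|---|
| Exhaustive convexity-preserving model (upper bound) | $k$ | $k$ |
| One DC iteration (upper bound) | $k^{1.23}$ | $k$ |
| Lasso (upper bound) | $k^{1.45}$ | $k^2$ |
| Tractable models (lower bound) | $k^{1.44}$ | $k^{2-2\delta}$, conditional |

Earlier unconditional lower bounds concern coordinate-separable penalties [9], the preconditioned Lasso [10], and convex penalties that do not depend on the matrix [11]. Conditional bounds are known for estimators with sparse output [12], [13]. They are also known for arbitrary efficient estimators [14], [15], and therefore on matrices where no efficient method does well. To our knowledge, Theorem 1 is the first lower bound for sparse regression that covers all matrix-dependent second-order cone models, even among convex regularizers.

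Our tools have known sources. We use the monotonicity of penalized least squares (see [16]), cone factorizations of slack matrices [17], and a Gaussian variant of the hyperplane separation bound (see [18]). Size bounds for products of small semidefinite cones appear in [19]. The reduction in Section V builds on [14], [15]. Our matrices contain faint rows that reveal the signal, a device that resembles the separations between standard and robust learning in [20].

### *Notation*

We write $\|\cdot\|$ for the Euclidean norm, $\Box$ for infimal convolution, and $f^*$ for the convex conjugate. $\Gamma_0$ is the class of proper lower semicontinuous convex functions, and $q_B(x):=\frac12\|Bx\|^2$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Logarithms are natural unless a base is shown.

## II. Convexity-Preserving Models and Their Size

### *A. Abstract Formulation*

Put $F:=q_A+\lambda\Psi$, so that $J(x;y)=F(x)-\langle y,Ax\rangle+\frac12\|y\|^2$. We call the model *convexity-preserving* if $F\in\Gamma_0$. The regularizer may depend on anything except $y$. Every such regularizer has the form (2): take $\psi_1=F/\lambda$, $\phi=\|\cdot\|^2/(2\lambda)$, $D=A$, and let $\psi_2$ be the indicator function of $\{0\}$.

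If $x$ and $x'$ are global minimizers for the data $y$ and $y'$, then

$$0\le J(x';y)-J(x;y)\le\langle y-y',\,Ax-Ax'\rangle. \tag{3}$$

The second inequality follows by adding the nonnegative number $J(x;y')-J(x';y')$ to the middle term.

Overall convexity alone does not limit the rate, as a standard convex envelope argument (cf. [21]) shows.

**Proposition 1.** For every $A$, some convexity-preserving model has risk $O(k\log n)$.

*Proof.* Let $C$ be the convex hull of $\{Az:\|z\|_0\le k,\ \|Az\|\le1\}$, and let $F(x)$ be half the squared gauge of $C$ at $Ax$. Every minimizer satisfies $A\hat x=h\,a$, where $a\in C$ attains $h:=\max_{C}\langle y,\cdot\rangle$. Hence $A\hat x$ is a convex combination of points of $\{Az:\|z\|_0\le k\}$ that are nearest to $y$.

Each such point lies within $2\max_{|S|\le 2k}\|\Pi_Sw\|$ of $Ax_\star$, where $\Pi_S$ projects onto the span of the columns indexed by $S$. This maximum has second moment $O(k\log n)$. □

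### *B. The Size of a Model*

The model of Proposition 1 encodes an exhaustive search. The following notion measures how much a model encodes.

**Definition 1.** A function $f\in\Gamma_0$ has *size* $(R,\beta)$ if there is an affine subspace $\mathcal L$ with the following property: $f(x)\le\tau$ if and only if $(x,\tau,V_1,\dots,V_R)\in\mathcal L$ for some positive semidefinite matrices $V_i$ of order at most $\beta$. The size of a model is the size of $F$.

We restrict neither the coefficients of $\mathcal L$ nor the time needed to find them. Blocks of order $2$ suffice for linear, convex quadratic and second-order cone constraints, with $O(p)$ blocks for a constraint of dimension $p$. The next proposition is standard [17].

**Proposition 2.** Let $f$ have size $(R,\beta)$.

(a) One can assign positive semidefinite matrices $U_i(a)$ to each affine function $a$ that is nonnegative on $\operatorname{epi}f$, and $V_i(z)$ to each $z\in\operatorname{epi}f$, all of order at most $\beta$, such that
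$$a(z)=\sum_{i=1}^{R+1}\operatorname{tr}\big(U_i(a)V_i(z)\big).$$

(b) $f^*$ has size $(R+1,\beta)$.

*Proof.* Restrict each block to the largest range that it attains at a feasible point. The description is then strictly feasible. By conic duality, $a\ge0$ on $\operatorname{epi}f$ if and only if
$$a=\sum_{i\le R}\operatorname{tr}(U_iV_i)+U_{R+1}\quad\text{on }\mathcal L$$
for some $U_i\succeq0$ and a scalar $U_{R+1}\ge0$. This gives (a).

The displayed identity is a linear system in $(a,U_1,\dots,U_{R+1})$. Applying it to $a(x,\tau)=\tau-\langle x,y\rangle+\tau'$, which is nonnegative on $\operatorname{epi}f$ exactly when $f^*(y)\le\tau'$, gives (b). □

Consider (2) with $\phi=q_B$ on $\mathbb R^p$ and $A^TA\succeq\lambda D^TB^TBD$. Then

$$F(x)=\tfrac12x^T(A^TA-\lambda D^TB^TBD)x+\lambda\psi_1(x)+\lambda(\psi_2+q_B)^*(B^TBDx).$$

If the kernels have sizes $(R_1,2)$ and $(R_2,2)$, the model therefore has size $(R_1+R_2+n+p+1,\,2)$. In particular, GMC and LiGME with $l_1$ or group-$l_2$ kernels have size $(O(n+p),2)$, whatever their matrix parameters are.

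## III. One Iteration of the DC Algorithm

### *A. The Algorithm*

Our matrices have the form

$$A=\begin{bmatrix}A_1\\ \varepsilon I_n\end{bmatrix},\qquad A_1\in\mathbb R^{m\times n},\quad m\le n,\quad \tfrac1n\le\varepsilon\le1, \tag{4}$$

with all columns of norm at most $2$. We split $y=(y_1,y_2)$ and $w=(w_1,w_2)$ accordingly. Since $\|Az\|\ge\varepsilon\|z\|$, the Lasso has squared error $O(\varepsilon^{-2}k\log n)$ with high probability.

Let $t:=4\sqrt{\log n}$ and $\lambda:=4t$. The capped-$l_1$ penalty is the DC function $\|x\|_1-\sum_j(|x_j|-t/\varepsilon)_+$. Algorithm 1 is one DC iteration for it, started from the faint rows. It solves a single convex quadratic program.

---

**Algorithm 1:** One DC Iteration for Capped-$l_1$

**Initialization:** $x^0=y_2/\varepsilon$.

**Step 1:** set $u_j=\operatorname{sgn}(x^0_j)$ if $|x^0_j|>t/\varepsilon$, and $u_j=0$ otherwise.

**Step 2:** return $x^1=\arg\min_x\ \frac12\|y-Ax\|^2+\lambda\|x\|_1-\lambda\langle u,x\rangle$.

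---

### *B. Risk Bounds*

**Proposition 3.** Let $A$ be as in (4).

(a) Algorithm 1 has risk $O(\varepsilon^{-1}k\log n)$.

(b) Its risk is $O(k\log n)$ if some $v\in\{0,\pm1\}^n$ with exactly $k$ nonzero components satisfies $\|Av\|^2\le4\varepsilon^2k$ and

$$\|z\|\le4\|Az\|+\frac{\|z\|_1}{8\sqrt k}\qquad\text{for all } z\perp v. \tag{5}$$

*Proof.* Let $S$ be the support of $x_\star$, enlarged in case (b) by the support of $v$. Put $\zeta:=\|\Pi_Sw\|$, so that $\mathbb E\zeta^2\le2k$. Put $d:=x^1-x_\star$ and $p(x):=\lambda(\|x\|_1-\langle u,x\rangle)\ge0$. The event
$$\|w_2\|_\infty\le t,\qquad\|A^T(I-\Pi_S)w\|_\infty\le\lambda/2$$
fails with probability at most $4n^{-7}$.

We always have $p(x_\star)\le2\lambda k(t+\|w_2\|_\infty)/\varepsilon$. Comparing the costs of $x^1$ and $x_\star$ gives $\|Ad\|^2\le4\|w\|^2+4p(x_\star)$, and this bound has $L^2$ norm $O(n^3)$. So the failure event contributes $O(1)$ to the risk.

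On the good event, $u_j\ne0$ implies $u_j=\operatorname{sgn}x_{\star,j}$, while $u_j=0$ implies $|x_{\star,j}|\le2t/\varepsilon$. For any $x'$ supported in $S$ and $h:=x^1-x'$, first-order optimality gives

$$\langle Ad,Ah\rangle+\tfrac\lambda2\|d_{S^c}\|_1\le\zeta\|Ah\|+p(x')-p(x^1_S). \tag{6}$$

Taking $x'=x_\star$ yields $\|Ad\|^2\le\zeta\|Ad\|+2\lambda kt/\varepsilon$, which proves (a).

For (b), write $d=\vartheta v+d'$ with $d'\perp v$. Take $x'=x_\star+\vartheta v$ if $|\vartheta|\le4t/\varepsilon$, and $x'=x_\star$ otherwise. In both cases $\|A(x'-x_\star)\|\le8t\sqrt k$. We claim also that

$$p(x')-p(x^1_S)\le2\lambda\|d'_S\|_1,\qquad\|Ad'\|\le3\|Ah\|. \tag{7}$$

In the first case $h=d'$, and (7) is immediate.

In the second case $h=d$. A coordinate with $u_j\ne0$ contributes nothing to $p(x_\star)$. A coordinate with $u_j=0$ satisfies $|x^1_j|\ge|x_{\star,j}|-|d'_j|$, because either $v_j=0$ or $|\vartheta|\ge2|x_{\star,j}|$. Moreover, $\|A\vartheta v\|\le2\varepsilon\|\vartheta v\|\le2\varepsilon\|d\|\le2\|Ad\|$. This proves (7).

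Now (6) and (7) give
$$\|Ah\|^2+\lambda\|d'\|_1\le64t^2k+2\zeta\|Ah\|+5\lambda\sqrt{2k}\,\|d'\|.$$
Apply (5) to $d'$. The resulting $l_1$ term is absorbed by the left side, so $\|Ah\|=O(\zeta+t\sqrt k)$. The same bound follows for $\|Ad\|$. □

## IV. An Unconditional Lower Bound

**Theorem 1.** Let $\alpha<\log_2e=1.4426\ldots$. There are an integer $b$ and a constant $c>0$ such that the following holds for all large $\ell$. With $k=2^\ell$ and $n=k^b$, there are a matrix $A$ of the form (4), with $\varepsilon^2=k^{1-\log_2e}$, and a random $k$-sparse vector $x_\star$ such that:

(a) Algorithm 1 has risk $O(k^{(1+\log_2e)/2}\log n)=O(k^{1.23})$.

(b) Take any convexity-preserving model of size $(R,\beta)$ with $R\le n^{c\log\log n}$ and $\beta\le k^c$. The probability, over $x_\star$ and $w$, that it has a minimizer $\hat x$ with
$$\|A(\hat x-x_\star)\|^2\le k^\alpha$$
is at most $n^{-c\log\log n}$.

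The Lasso attains the exponent $\log_2e$ on these matrices, so the range of $\alpha$ cannot be extended beyond it. By a union bound, the lower bound also holds with high probability when the model is selected from polynomially many candidates after seeing $y$ and even $x_\star$. Tuning $\lambda$ over such a grid is therefore of no help.

### *A. Construction of the Matrix*

Let $r:=b\ell$, and index the $n=2^r$ columns by $z\in\{\pm1\}^r$. Let $H$ be the partial Hadamard matrix whose rows are indexed by the $\ell$-subsets $T$ of $\{1,\dots,r\}$:
$$H_{T,z}:=\binom r\ell^{-1/2}\prod_{j\in T}z_j .$$
Its columns are unit vectors.

Let $P=(P_1,\dots,P_\ell)$ be a uniformly random partition of $\{1,\dots,r\}$ into parts of size $b$. There are at most $\ell^r$ such partitions. For $\xi\in\{\pm1\}^\ell$, let $z(\xi)$ equal $\xi_i$ on $P_i$. Define the $k$-sparse vector
$$x_P:=\sum_{\xi\in\{\pm1\}^\ell}\xi_1\cdots\xi_\ell\;e_{z(\xi)},$$
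where $e_z$ is a standard basis vector. This is the polarization sum behind Glynn's formula for the permanent [22].

The sum over $\xi$ vanishes in row $T$ unless $T$ meets every part an odd number of times. As $|T|=\ell$, this means that $T$ meets every part exactly once, and we then call $T$ a *transversal*. Hence $f_P:=Hx_P/\|Hx_P\|$ is the normalized indicator vector of the $b^\ell$ transversals, and

$$\|Hx_P\|^2=k^2b^\ell\Big/\binom r\ell\ \ge\ k^2\,\frac{\ell!}{\ell^\ell}\ \ge\ k^2e^{-\ell}. \tag{8}$$

Although $f_P$ is a combination of only $2^\ell$ columns, partial knowledge of $P$ reveals only about an $e^{-\ell}$ fraction of its energy. The next lemma makes this precise. The gap between $2$ and $e$ is the source of the exponent in Theorem 1.

**Lemma 1.** Let $1<\alpha'<\log_2e$. There are $b\ge4$ and $\theta\in(0,1)$ such that the following holds for large $\ell$. Call a function $h$ of $P$ *admissible* if $\mathbb E|h|\le1$ and $|h|\le K:=\ell^{\theta\ell/8}$. Then every admissible $h$ satisfies
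$$\big\|\mathbb E[h(P)f_P]\big\|^2\le2k^{-\alpha'}.$$

*Proof.* Since $\gamma_b:=(b!)^{1/b}/b\to1/e$, we can choose $b$ and $\theta$ with $\gamma_b^{1-\theta}\le2^{-\alpha'}$.

Let $P'$ be an independent copy of $P$, and put $N_{ij}:=|P_i\cap P'_j|$. Counting common transversals gives $\langle f_P,f_{P'}\rangle=b^{-\ell}\operatorname{per}N$. Every row of $N$ sums to $b$. Call a row *heavy* if it has an entry larger than $1$.

Brègman's theorem [23] bounds the permanent of a $0/1$ matrix with row sums $d_i$ by $\prod_i(d_i!)^{1/d_i}$. Suppose that at most $\theta\ell$ rows are heavy. Expanding along them and applying this theorem to the remaining rows gives
$$\langle f_P,f_{P'}\rangle\le\gamma_b^{(1-\theta)\ell}\le k^{-\alpha'} .$$

If at least $j:=\lceil\theta\ell\rceil$ rows are heavy, then $j$ parts of $P$ each contain a pair that $P'$ does not separate. Fix such pairs and reveal the parts of their elements in $P'$ one at a time. Each pair stays together with conditional probability at most $b/(r-2\ell)\le2/\ell$. The event therefore has probability at most $2^\ell(b^2/\ell)^j\le\ell^{-\theta\ell/2}$.

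Since $0\le\langle f_P,f_{P'}\rangle\le1$, we conclude that
$$\|\mathbb E[hf_P]\|^2=\mathbb E\big[h(P)h(P')\langle f_P,f_{P'}\rangle\big]\le k^{-\alpha'}+K^2\ell^{-\theta\ell/2}\le2k^{-\alpha'}.\qquad\square$$

We next compress the rows. Let $m:=\lfloor k^{\alpha'}\rfloor$, and let $\Phi$ be an $m\times\binom r\ell$ matrix with independent $N(0,1/m)$ entries.

**Lemma 2.** With probability tending to one, all columns of $\Phi H$ and all vectors $\Phi f_P$ have norm in $[0.9,1.1]$, and every admissible $h$ satisfies
$$\big\|\mathbb E[h(P)\Phi f_P]\big\|\le\omega:=\ell/\sqrt m .$$

*Proof.* The norm bounds follow from chi-square tails and a union bound, because $m$ is much larger than $r\log\ell$.

Let $\mathcal Z$ be the set of vectors $\mathbb E[hf_P]$ with $h$ admissible. By Lemma 1, its radius is at most $\sqrt{2/m}$. It lies in the convex hull of the vectors $\pm f_P$, so its Gaussian width is at most $2\sqrt{r\log\ell}$. The Chevet–Gordon inequality [24] states that
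$$\mathbb E\sup_{Z\in\mathcal Z}\|\Phi Z\|\le\operatorname{radius}(\mathcal Z)+\operatorname{width}(\mathcal Z)/\sqrt m .$$
The right side is $o(\omega)$, and Markov's inequality completes the proof. □

### *B. Proof of Theorem 1*

Choose $\alpha'\in(\max\{\alpha,1\},\log_2e)$, take $b$ and $\theta$ from Lemma 1, and fix $\Phi$ as in Lemma 2. Let $A$ be given by (4) with $A_1:=\Phi H$ and $\varepsilon^2:=ke^{-\ell}$. Part (a) is then Proposition 3(a).

For part (b), put
$$c:=\min\Big\{\frac{\alpha'-\alpha}9,\frac\theta{20b}\Big\},\quad \eta:=n^{-c\log\log n},\quad\sigma:=\sqrt m\,k^{-2c},\quad\rho:=\sqrt m\,k^{-4c}.$$
For large $\ell$ we have $\eta\ge\ell^{-cb\ell}$, and therefore

$$4\beta(R+1)/\eta\le K,\qquad \rho^2\ge k^\alpha,\qquad \rho\sqrt m=\sigma^2,\qquad \sigma\ge\ell . \tag{9}$$

The quantities $R$, $\beta$, $1/\eta$ and $\ell^r$ are all $e^{o(\ell^2)}$.

Let $x_\star:=\sigma x_P/\|Hx_P\|$, and write $Ax_\star=s^P=(s_1^P,s_2^P)$. Then $s^P_1=\sigma\Phi f_P$, and $\|s_2^P\|\le\sigma$ by (8). Hence $\|s^P\|\le1.5\sigma$.

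Say that $(P,w)$ is a *success* if the model, given the data $s^P+w$, has a minimizer $\hat x$ with $\|A\hat x-s^P\|\le\rho$. Suppose, for a contradiction, that the probability of success exceeds $\eta$.

**Step 1: a bounded slack matrix.** Fix $w_2$ so that the conditional probability of success exceeds $\eta$. Let $\mathcal P$ be the set of partitions whose success probability over $w_1$ is at least $\eta/2$. Then $\mathcal P$ has probability at least $\eta/2$.

Call $w_1$ *regular* if $\|w_1\|\le2\sqrt m$ and $|\langle w_1,s_1^P\rangle|\le\sigma\ell$ for all $P$. Regularity fails with probability $e^{-\Omega(\ell^2)}$. So for each $P\in\mathcal P$, the set $W_P$ of regular successful $w_1$ has probability at least $\eta/4$.

For each $P\in\mathcal P$, choose $w_1^P\in W_P$. Let $x^P$ be a successful minimizer for $y^P:=s^P+(w_1^P,w_2)$, and write $Ax^P=s^P+e^P$, so that $\|e^P\|\le\rho$. Fix also one $P_0\in\mathcal P$. For $y=s^{P_0}+(w_1,w_2)$ with $w_1\in W_{P_0}$, define
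$$M(y,P):=J(x^P;y)-\min_xJ(x;y).$$

Let $s^{P_0}+e$ be the fit of a successful minimizer for $y$. By (3), regularity and (9),

$$\begin{aligned}0\le M(y,P)&\le\big\langle s^{P_0}-s^P+(w_1-w_1^P,0),\ s^{P_0}-s^P+e-e^P\big\rangle\\&\le9\sigma^2+6\sigma\rho+4\sigma\ell+8\rho\sqrt m\ \le\ 27\sigma^2 .\end{aligned}\tag{10}$$

**Step 2: factorization.** The affine function
$$(x,\tau)\mapsto\tau-\langle y,Ax\rangle+\tfrac12\|y\|^2-\min J(\cdot\,;y)$$
is nonnegative on $\operatorname{epi}F$, and it equals $M(y,P)$ at $(x^P,F(x^P))$. By Proposition 2,
$$M(y,P)=\sum_{i=1}^{R+1}\operatorname{tr}\big(U_i(y)V_i(P)\big).$$

Let $\mathbb E_1$ denote expectation conditioned on $P\in\mathcal P$. Restrict the $i$th block to the range of $\mathbb E_1V_i$ and change basis, so that $\mathbb E_1V_i=I$. Then (10) gives

$$\sum_i\operatorname{tr}U_i(y)=\mathbb E_1M(y,P)\le27\sigma^2. \tag{11}$$

By Markov's inequality, the event that $\operatorname{tr}V_i(P)\le2\beta(R+1)$ for all $i$ has conditional probability at least $1/2$. Let $\mathbb E_2$ denote expectation conditioned on this event as well. The corresponding law has density at most $4/\eta$ with respect to the original law of $P$.

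Lemma 2 and (9) now give

$$\|\mathbb E_2[g\,s^P_1]\|\le\sigma\omega\qquad\text{whenever }\ \mathbb E_2|g|\le1\ \text{ and }\ |g|\le\beta(R+1). \tag{12}$$

Put $\tilde s^P:=s_1^P-\mathbb E_2s_1^P$ and
$$Z_{ijj'}:=\mathbb E_2\big[V_i(P)_{jj'}\,\tilde s^P\big],\qquad \Sigma:=\mathbb E_2\big[\tilde s^P(\tilde s^P)^T\big].$$
We apply (12) three times.

- With $g=1$, it gives $\|\mathbb E_2s_1^P\|\le\sigma\omega$. Hence $\operatorname{tr}\Sigma\ge0.8\sigma^2$.
- With $g=V_i(P)_{jj'}/2$, it gives $\|Z_{ijj'}\|\le4\sigma\omega$. This $g$ qualifies because $|V_{jj'}|\le(V_{jj}+V_{j'j'})/2$ for $V\succeq0$.
- With $g=\langle a,s_1^P\rangle/(1.1\sigma)$ for unit vectors $a$, it gives $\|\Sigma\|_{\rm op}\le1.1\sigma^2\omega$.

**Step 3: two typical observations.** Let $w_1,w_1'$ be independent standard Gaussian vectors, and put $\Delta:=w_1-w_1'$. Both lie in $W_{P_0}$ with probability at least $\eta^2/16$. The objects $Z_{ijj'}$, $e^P$ and $\Sigma$ do not depend on them. Consider the conditions

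$$\max_{i,j,j'}|\langle\Delta,Z_{ijj'}\rangle|\le4\ell\sigma\omega,\qquad\max_{P\in\mathcal P}|\langle\Delta,e_1^P\rangle|\le\ell\rho,\qquad\Delta^T\Sigma\Delta\ge0.8\sigma^2, \tag{13}$$

where $e_1^P$ is the first block of $e^P$.

The first two conditions fail with probability $e^{-\Omega(\ell^2)}$, by Gaussian tails and a union bound. For the third, [25, Lemma 1] shows that a Gaussian quadratic form with matrix $\Sigma\succeq0$ falls below half its mean with probability at most $\exp(-\operatorname{tr}\Sigma/(16\|\Sigma\|_{\rm op}))$. Here this is $e^{-\Omega(\sqrt m/\ell)}$.

We can therefore fix $w_1,w_1'\in W_{P_0}$ satisfying (13). Let $y,y'$ be the corresponding observations.

**Step 4: contradiction.** We evaluate
$$\Theta:=\mathbb E_2\big[(M(y,P)-M(y',P))\,\langle\Delta,\tilde s^P\rangle\big]$$
in two ways.

First, $M(y,P)-M(y',P)$ equals $-\langle\Delta,s_1^P+e_1^P\rangle$ plus a term that does not depend on $P$. Since $\tilde s^P$ is centered and $\ell\rho=o(\sigma)$, (13) gives
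$$\Theta\le-\Delta^T\Sigma\Delta+\ell\rho\,(\Delta^T\Sigma\Delta)^{1/2}\le-0.4\sigma^2 .$$

Second, the factorization gives
$$\Theta=\sum_{i,j,j'}\big(U_i(y)-U_i(y')\big)_{jj'}\langle\Delta,Z_{ijj'}\rangle .$$
A positive semidefinite matrix $U$ of order at most $\beta$ satisfies $\sum_{j,j'}|U_{jj'}|\le\beta\operatorname{tr}U$. So (11) and (13) yield
$$|\Theta|\le2\beta\cdot27\sigma^2\cdot4\ell\sigma\omega=216\,\beta\ell^2k^{-2c}\sigma^2=o(\sigma^2).$$
The two estimates contradict each other for large $\ell$. □

**Remark 1.** The proof of (b) uses the faint rows only through the bound $\|s_2^P\|\le\sigma$. So (b) also holds for $A=\Phi H$ alone, which is an underdetermined matrix with independent Gaussian rows. There the error $k^\alpha$ should be compared with the $O(k\log n)$ of Proposition 1.

## V. A Lower Bound for Polynomial-Time Solvers

Theorem 1 leaves out models with large semidefinite blocks and models with no conic description. A hardness assumption covers these when they are solvable in polynomial time, and it gives a larger gap.

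Fix $\delta\in(0,1)$, and put $n:=k^2$ and $m:=\lceil k^{2-\delta}\rceil$. Let $v$ be uniform among the vectors in $\{0,\pm1\}^n$ with $k$ nonzero components, and put $\bar v:=(-1,v)$.

**Assumption 1.** No polynomial-time test distinguishes, with error probability $o(1)$, $m$ samples of the null law $N(0,I_{n+1})$ from $m$ samples of the planted law $N\big(0,\,I_{n+1}-\bar v\bar v^T/(k+2)\big)$.

This is a special case of the negative-spike sparse PCA assumption of Buhai, Ding and Tiegel [14], who support it by low-degree and statistical query lower bounds. As is usual in such reductions, we treat Gaussian samples as exact.

Write the sample matrix as $[\,g\ \ G\,]$, where $g\in\mathbb R^m$ is the first column. Let $A$ be given by (4) with $A_1:=G/\sqrt m$ and $\varepsilon:=k^{-1/2}$.

**Theorem 2.** Let $A$ be generated from the planted law.

(a) With probability $1-o(1)$ over $A$, Algorithm 1 has risk $O(k\log n)$.

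(b) Assign to each $A$ a regularizer, convex or not, and let $\hat x_A(y)$ be a global minimizer of (1). Suppose that a polynomial-time algorithm computes $A\hat x_A(y)$ from $(A,y)$ up to Euclidean error $1$. Under Assumption 1, it cannot hold with probability $1-o(1)$ over $A$ that $\mathrm{risk}(\hat x_A)\le k^{2-2\delta}$.

*Proof.* (a) The rows of $G$ have covariance $I-vv^T/(k+2)$. Hence $\|A_1v\|^2\to2$ in probability. With high probability, then, $\|Av\|^2\le4=4\varepsilon^2k$ and all columns of $A$ have norm at most $2$.

On $v^\perp$, the matrix $G$ acts as a standard Gaussian matrix. By [26, Thm. 1], with high probability
$$\|A_1z\|\ge\tfrac14\|z\|-9\sqrt{(\log n)/m}\,\|z\|_1\qquad\text{for all }z\perp v .$$
This implies (5) for large $k$, and Proposition 3(b) applies.

(b) Suppose that the risk bound holds with probability $1-o(1)$. We build a test that contradicts Assumption 1.

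Draw a standard Gaussian $w_2\in\mathbb R^n$ and put $y':=(g,w_2)$. Run the algorithm, within its time bound, on $y'$ and on $L:=\lceil k^{\delta/2}\rceil$ fresh standard Gaussian vectors. Declare "planted" if the output for $y'$ has strictly the largest norm.

Under the null law, the $L+1$ inputs are independent and identically distributed given $A$. So the test errs with probability at most $1/(L+1)$.

Under the planted law, the precision matrix of a sample is $I+\bar v\bar v^T$. Therefore
$$g=\tfrac12Gv+w_1/\sqrt2,$$
where $w_1$ is standard Gaussian and independent of $(G,v)$. For the analysis only, put $s:=\frac{\sqrt m}6Av$ and $y:=s+(w_1,w_2)$. This is a valid observation of a $k$-sparse signal, and
$$y'-y=\Big(\tfrac{\sqrt m}3A_1v-(1-2^{-1/2})w_1,\ -\tfrac{\sqrt m}6\varepsilon v\Big).$$

With high probability, $\langle s,y'-y\rangle=(\frac1{12}+o(1))m$ and $\|y'-y\|\le0.6\sqrt m$. The risk bound and Markov's inequality give $\|A\hat x_A(y)-s\|=o(\sqrt m)$ with high probability. By (3), which does not require convexity,
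$$\|A\hat x_A(y')\|\ge\frac{\langle s,y'-y\rangle}{\|y'-y\|}-\|A\hat x_A(y)-s\|\ge\frac{\sqrt m}8 .$$

The fresh inputs are observations of the zero signal. Given an $A$ that satisfies the risk bound, the probability that any of their fits has norm above $\sqrt m/10$ is at most $100Lk^{-\delta}=o(1)$. So the test declares "planted" with probability $1-o(1)$. □

Algorithm 1 escapes this argument because it does not return a global minimizer of a fixed cost function, and so it need not obey (3).

## VI. Concluding Remarks

Convexity-preserving models of unlimited size attain the rate of exhaustive search on every matrix. Models with a polynomial-size second-order cone description do not. On the matrices of Theorem 1 they gain almost nothing over the Lasso exponent, while one DC iteration on an unsmoothed penalty is polynomially more accurate. Under Assumption 1, a larger gap holds for every model that can be minimized globally in polynomial time.

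These results concern ill-conditioned matrices. They do not exclude the constant or logarithmic gains that convexity-preserving regularizers may offer on well-conditioned ones. We have not extended Theorem 1 to semidefinite blocks of arbitrary polynomial order. We also do not know whether other matrices admit an unconditional exponent larger than $\log_2e$.
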